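\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Fibonacci Acceptance-Rejection Sampling of a Fixed Curved $C^2$ Density: The Critical Summability Exponent is 12}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Dick showed that the acceptance-rejection sampler on $[0,1]$ driven by the $k$-th Fibonacci lattice has star-discrepancy $D_k=\mathcal O(N_k^{-2/3})$, where $N_k$ is the number of accepted points, if the target density is $C^2$ with non-vanishing curvature. We study how much can be gained when the density is held fixed as $k$ grows. We construct a single density in this class with
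$$D_k\ge N_k^{-2/3}(\log N_k)^{-1/12}(\log\log N_k)^{-3}\quad\text{for all large }k.$$
The exponent $1/12$ is sharp: for every density in the class, $\sum_k(N_k^{2/3}D_k)^p$ converges for all $p>12$. Hence every power of $\log N_k$ below $1/12$ is saved for all $k$ outside a set of asymptotic density zero.

For any sequence of driver sets of the same sizes with star-discrepancy $\mathcal O(1/k)$, the lower bound holds with $1/6$ in place of $1/12$. The exponent $12$ is also critical for the lattice point remainder of planar convex domains with $C^2$ boundary and positive curvature. The case $p=12$ remains open.

\medskip
{\bf Keywords}: Acceptance-rejection sampler, discrepancy, Fibonacci lattice, lattice point problem, decoupling.
\end{abstract}

\section{Introduction}

Acceptance-rejection produces samples from a density that is known only up to a constant factor. If its random input is replaced by an evenly spread point set, the output can follow the target more closely than a random sample does. For an unnormalized density $\psi$ on $[0,1]$ and points $y_1,\dots,y_N$, the fit is measured by the star-discrepancy
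$$D^*_{N,\psi}(\{y_1,\dots,y_N\})=\sup_{0\le t\le1}\left|\frac{\#\{j: y_j<t\}}{N}-\frac{\int_0^t\psi}{\int_0^1\psi}\right|.$$
We fix $L>0$ and consider the following sampler.

\begin{algorithm}
Let $0\le\psi\le L$ and let $\cT\subset[0,1]^2$ be a finite driver set.
\begin{itemize}
\item[i)] Keep the points $(x,y)\in\cT$ with $Ly\le\psi(x)$, and let $N$ be their number.
\item[ii)] Output the list $Q_N(\cT;\psi)$ of their first coordinates.
\end{itemize}
\end{algorithm}

We call $\psi$ \emph{admissible} if $\psi\in C^2[0,1]$, $0\le\psi\le L$, and $\psi''$ has no zero. With $F_k$ the $k$-th Fibonacci number, the Fibonacci driver set is
$$\cF_k=\{(j/F_k,\{jF_{k-1}/F_k\})\mid j=1,\dots,F_k\}.$$

\subsection{Discrepancy bounds}

Our starting point is a result of Zhu and Dick \cite[Theorem~2]{ZD2}, which builds on work of Brandolini, Colzani, Gigante and Travaglini \cite{BCGT}.

\begin{proposition}\label{P:ZD}
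If $\psi$ is admissible, then $D^*_{N,\psi}(Q_N(\cF_k;\psi))=\mathcal O(N^{-2/3})$.
\end{proposition}

The same authors showed that for each driver set some concave density has discrepancy at least $cN^{-2/3}$ \cite{ZD1}. That density changes with the driver set. In an application the density is given first and the driver set is then refined, and the lower bound of \cite{ZD1} says nothing about this situation. We ask how large the discrepancy of \emph{one} admissible density can be along the \emph{whole} sequence of driver sets.

\begin{theorem}\label{T:lower}
Let $\psi_0$ be admissible with $0<\psi_0<L$.
\begin{itemize}
\item[(i)] Every $C^2$-neighbourhood of $\psi_0$ contains an admissible $\psi$ such that, for all sufficiently large $k$,
$$D^*_{N,\psi}(Q_N(\cF_k;\psi))\ge N^{-2/3}(\log N)^{-1/12}(\log\log N)^{-3}.$$
\item[(ii)] Let $\cT_k\subset[0,1]^2$ be any sets of $F_k$ points whose star-discrepancy with respect to Lebesgue measure is $\mathcal O(1/k)$. Every $C^2$-neighbourhood of $\psi_0$ contains an admissible $\psi$ such that, for all sufficiently large $k$,
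$$D^*_{N,\psi}(Q_N(\cT_k;\psi))\ge N^{-2/3}(\log N)^{-1/6}(\log\log N)^{-3}.$$
\end{itemize}
\end{theorem}

Thus Proposition~\ref{P:ZD} cannot be improved by a power of $\log N$ above $1/12$, even along a subsequence chosen for the given density. The proof is in Section~\ref{S:lower}. Our second result shows that every smaller power is gained for most $k$.

\begin{theorem}\label{T:upper}
Let $\psi$ be admissible and let $N_k$ be the number of points accepted from $\cF_k$. Then for every $p>12$,
$$\sum_{k:\,N_k\ge1}\Big(N_k^{2/3}\,D^*_{N_k,\psi}(Q_{N_k}(\cF_k;\psi))\Big)^p<\infty.$$
Consequently, if $0<\theta<1/12$, then $D^*_{N,\psi}(Q_N(\cF_k;\psi))\le N^{-2/3}(\log N)^{-\theta}$ for all $k$ outside a set of asymptotic density zero.
\end{theorem}

Since $\log N_k\asymp k$, the series diverges for all $p<12$ when $\psi$ is the density of Theorem~\ref{T:lower}(i). The exponent arises as $12=6\cdot2$. Roughly speaking, a discrepancy of $\epsilon N^{-2/3}$ requires $\psi''$ to oscillate by $\epsilon^6$ near the length scale $N^{-1/3}$, and the oscillations of a bounded function at lacunary scales are square summable.

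The quality criterion of \cite{ZD2} bounds each Fourier coefficient in absolute value, whereas Theorem~\ref{T:upper} needs cancellation between them. We obtain it in Section~\ref{S:sum} and prove the theorem in Section~\ref{S:upper}.

\subsection{Integration error and lattice points}

In dimension one the star-discrepancy equals the worst-case integration error over functions of variation at most $1$. One inequality is the Koksma--Hlawka inequality for general measures \cite{AD}, and the other follows by testing with indicator functions. Both theorems therefore hold for this error as well.

They also have a counterpart in the classical lattice point problem. For a compact convex domain $\Omega\subset\R^2$ put
$$E_\Omega(R)=\sup_{1\le r\le R,\ z\in\R^2}\big|\#(\Z^2\cap(r\Omega+z))-r^2|\Omega|\big|.$$
If the boundary is $C^2$ with positive curvature, van der Corput's bound is $E_\Omega(R)=\mathcal O(R^{2/3})$. Jarn\'ik \cite{Ja} showed that the exponent is best possible for curves depending on $R$, and Plagne \cite{Pl} constructed one strictly convex curve that is nearly extremal along a sparse sequence of scales. Petrov \cite{Pe} proved that a fixed bounded strictly convex curve contains $o(n^{2/3})$ points of $n^{-1}\Z^2$. Power savings such as Huxley's \cite{Hu} need more smoothness. We know of no earlier result that determines at how many scales one $C^2$ domain can come close to van der Corput's bound.

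\begin{corollary}\label{C:lattice}
If $\Omega$ has $C^2$ boundary with positive curvature, then
$$\int_1^\infty\big(R^{-2/3}E_\Omega(R)\big)^p\,\frac{\mathrm dR}{R}<\infty\qquad\text{for all }p>12.$$
There is such a domain for which the integral diverges for all $0<p<12$.
\end{corollary}

This is deduced from the proofs of the two theorems in Section~\ref{S:cor}.

\subsection{Notation and standard estimates}

We write $e(x)=e^{2\pi\mathrm ix}$ and $\hat H(\bn)=\int H(z)e(-\bn\cdot z)\rd z$, with $\bn=(\xi,\eta)$. The notation $X\lesssim Y$ means $X=\mathcal O(Y)$. We fix two smooth functions. The first is an even probability density $\omega$ supported in $[-\frac1{10},\frac1{10}]$. The second is a function $b$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$.

A planar lattice $\Lambda$ has \emph{density} $P$ if its covolume is $1/P$. Its dual $\Lambda^*$ is then $P\Lambda$ turned through a right angle. If $m(\Lambda)$ is the length of a shortest non-zero vector, then
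\begin{equation}\label{disc}
\text{a disc of radius $R$ contains $\mathcal O(PR^2+R/m(\Lambda)+1)$ points of $\Lambda$.}
\end{equation}
A lattice $\Gamma$ of density $M$ is \emph{regular} if $m(\Gamma)\ge\frac12M^{-1/2}$, that is, if $m(\Gamma^*)\ge\frac12M^{1/2}$.

The lattice $\Gamma_k=\cF_k+\Z^2$ has density $F_k$. It is regular, because its non-zero dual vectors satisfy $\max(1,|\xi|)\max(1,|\eta|)\ge F_{k-2}$. The star-discrepancy of $\cF_k$ is $\mathcal O(F_k^{-1}\log F_k)$. For both facts see \cite[Chapter~5]{Ni}.

Let $w,\phi\in C^2$, with $\phi$ real and $w$ supported in a bounded interval. Van der Corput's lemma and integration by parts give the following bounds, where the hypotheses are required on that interval:
\begin{align}
\Big|\int w\,e(\phi)\Big|&\lesssim Y^{-1/2}\|w'\|_1&&\text{if }|\phi''|\ge Y,\label{vdc}\\
\Big|\int w\,e(\phi)\Big|&\lesssim Z^{-2}\big(\|w''\|_1+\|w\phi''\|_1+Z^{-1}\|w'\phi''\|_1\big)&&\text{if }|\phi'|\ge Z.\label{ibp}
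\end{align}

\section{Proof of Theorem~\ref{T:lower}}\label{S:lower}

We work with $f=\psi/L$, and in case (i) we put $\cT_k=\cF_k$. Let $\mathcal C$ be the closed $C^2$-ball of radius $\tau$ about $\psi_0/L$. We take $\tau$ so small that, for some $B$, all $f\in\mathcal C$ satisfy
$$1/B\le f\le1-1/B,\qquad |f'|\le B,\qquad 1/B\le|f''|\le B.$$
Constants may depend on $\mathcal C$, and $k$ is always large. We first treat one value of $k$ and then combine all of them.

\subsection{One driver set}

Put $M=F_k$ and $\delta=k^{-1/2}/\log k$. With a small constant $\kappa>0$ to be fixed below, let
$$\begin{array}{llll}
\theta=1/6,&h=\delta^{1/3}M^{2/3},&\lambda=\kappa M/h^2&\text{in case (i)},\\[2pt]
\theta=1/3,&h=\delta^{-1/3}M^{2/3},&\lambda=h/M&\text{in case (ii)}.
\end{array}$$
In both cases $1/(h\lambda^2)$ is a constant multiple of $\delta$, and $1/h\le kM^{-2/3}$.

Let $I\subset[0,1)$ be a half-open interval of length $\asymp(\log k)^{-2}$, and let $M'\in[M/2,2M]$. Define
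$$\cN(f,I)=\#\{(x,y)\in\cT_k\mid x\in I,\ y\le f(x)\},\qquad \Delta(f,I)=\cN(f,I)-M'\int_If.$$
Put $\bar\Delta(f)=\int\Delta(f+\sigma/h,I)\,\omega(\sigma)\rd\sigma$ in case (i) and $\bar\Delta(f)=\Delta(f,I)$ in case (ii). A \emph{cell} is an interval $[x_0-\lambda,x_0+\lambda]$, and its \emph{bump} is $b_0(x)=b((x-x_0)/\lambda)$.

Case (ii) of the next lemma adapts Schmidt's argument for convex sets \cite{Sch}. Case (i) uses tangents in lattice directions, as Jarn\'ik's polygon does.

\begin{lemma}\label{L:cells}
Let $f\in\mathcal C$. Then $I$ contains $\gtrsim|I|/\lambda$ disjoint cells, for each of which the function $\Xi(s)=\bar\Delta(f+sb_0)$ takes two values on $[0,1/h]$ that differ by $\gtrsim\lambda\delta^\theta M^{1/3}$.
\end{lemma}

\begin{proof}
In case (ii) we have $\lambda\delta^\theta M^{1/3}=1$, and any disjoint cells will do. Indeed, $M's\int b_0=\frac12$ for some $s\le1/h$. Since $\cN$ is an integer, $|\Xi(s)-\Xi(0)|\ge\frac12$.

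In case (i) let $\Gamma=\Gamma_k$. We use only that $\Gamma$ is regular. Until $\kappa$ is fixed, implied constants do not depend on it.

Consider the primitive vectors $(\xi_0,\eta_0)\in\Gamma^*$ with $h\le\eta_0\le2h$ and $-\xi_0/\eta_0=f'(x_0)$ for some $x_0$ in the middle half of $I$. These conditions describe a trapezium of area $\asymp h^2|I|$ within distance $\mathcal O(h)$ of the origin. By M\"obius inversion, the number of such vectors is $6/(\pi^2M)$ times this area, up to an error $\mathcal O(hM^{-1/2}\log M)$. Hence there are $\gtrsim\kappa|I|/\lambda$ of them. Their slopes are $M/(4h^2)$-separated, so the cells centred at the points $x_0$ are disjoint if $\kappa<1/(8B)$.

Fix one of these cells and put $g=f+sb_0$. For large $k$ we have $1/(2B)\le|g''|\le2B$. Poisson summation gives
\begin{align*}
\Xi'(s)&=\sum_{(x,y)\in\Gamma}b_0(x)\,h\,\omega\big(h(y-g(x))\big)-M'\int b_0\\
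&=(M-M')\int b_0+M\sum_{\bn\in\Gamma^*\setminus\{0\}}\hat\omega(\eta/h)\,\mathcal I_{\bn}(s),
\end{align*}
where $\mathcal I_{\bn}(s)=\int b_0(x)e(-\xi x-\eta g(x))\rd x$. We have $\xi+\eta g'(x_0)=lM/\eta_0$ with $l\in\Z$. For fixed $l$, the coordinate $\eta$ runs through a progression with difference $\eta_0$. We distinguish three kinds of terms.

First let $l\ne0$ and $|\eta|\le|l|h/(8B\kappa)$. Then $|\xi+\eta g'|\ge|l|M/(4h)$ on the cell, and \eqref{ibp} gives $|\mathcal I_{\bn}|\lesssim l^{-2}(1+|\eta|/h)h/M$ for large $k$. As $h/M=\delta^{1/2}h^{-1/2}$, these terms contribute $\mathcal O(\delta^{1/2}h^{-1/2})$ to the sum over $\bn$.

Next let $l\ne0$ and $|\eta|>|l|h/(8B\kappa)$. By \eqref{vdc} and the decay of $\hat\omega$, these terms contribute $\lesssim h^{-1/2}\sum_{l\neq0}(\kappa/l)^2\lesssim\kappa^2h^{-1/2}$.

Finally let $l=0$, so that $\bn=j(\xi_0,\eta_0)$ with $j\in\Z\setminus\{0\}$. For $|x-x_0|\ge\lambda/2$ the derivative of the phase is monotone and has modulus $\gtrsim h\lambda=\kappa\delta^{-1/2}h^{1/2}$. Hence
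$$\mathcal I_{\bn}(s)=e(-j\eta_0s)\mathcal J_j+\mathcal O(\kappa^{-1}\delta^{1/2}h^{-1/2}),\qquad \mathcal J_j=\int_{|x-x_0|\le\lambda/2}e\big(-j(\xi_0x+\eta_0f(x))\big)\rd x.$$

Combining the three cases, we obtain
\begin{equation}\label{coef}
\eta_0\int_0^{1/\eta_0}\Xi'(s)e(\eta_0s)\rd s=M\Big(\hat\omega(\eta_0/h)\mathcal J_1+\mathcal O\big((\kappa^2+\kappa^{-1}\delta^{1/2})h^{-1/2}\big)\Big).
\end{equation}
Here $\hat\omega(\eta_0/h)\ge\cos(2\pi/5)>0$.

To bound $\mathcal J_1$ from below, let $q(x)=\eta_0|f(x)-f(x_0)-f'(x_0)(x-x_0)|$. Then $|\mathcal J_1|$ is at least the integral of $\sin(2\pi q)$ over the same range. On either side of $x_0$, the substitution $v=q(x)$ turns this into $\int_0^V\sin(2\pi v)\rho(v)\rd v$, where $V\ge1$, the function $\rho$ is decreasing, and $\rho(v)\asymp(hv)^{-1/2}$. Every period contributes a non-negative amount, and so does a final incomplete one. The first period contributes
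$$\int_0^{1/2}\sin(2\pi v)\big(\rho(v)-\rho(v+\tfrac12)\big)\rd v\gtrsim h^{-1/2},$$
because $\rho(v)\ge2\rho(\frac12)$ for $v$ below a positive constant. Thus $|\mathcal J_1|\gtrsim h^{-1/2}$.

Now fix $\kappa$ small. For large $k$, the right side of \eqref{coef} has modulus $\gtrsim Mh^{-1/2}$. By partial integration the left side is $\mathcal O(h(\max\Xi-\min\Xi))$. Hence $\max\Xi-\min\Xi\gtrsim Mh^{-3/2}\asymp\lambda\delta^{1/6}M^{1/3}$.
\end{proof}

\subsection{All driver sets at once}

We now write $\delta_k,\lambda_k,h_k$. Since $\sum\delta_k=\infty$, adding bumps freely need not give a $C^2$ function. We use $\sum\delta_k^2<\infty$ and a stopping rule, as one does for martingales.

Let $\alpha_n=2^{-n}\tau/100$. For a small constant $\gamma$, choose large integers $k_0<k_1<\cdots$ with $\sum_{k\ge k_n}\delta_k^2\le\gamma^2\alpha_n^2$. Starting from $f_{k_0}=\psi_0/L$, we construct $f_{k+1}=f_k+u_k+v_k\in\mathcal C$. The functions $u_k,v_k$ will be smooth and supported inside an interval $Z_k$, with
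\begin{equation}\label{sizes}
\|u_k^{(i)}\|_\infty\lesssim\delta_k\lambda_k^{2-i}\ \ (0\le i\le3),\qquad \|v_k\|_\infty\lesssim kF_k^{-2/3},\qquad\|v_k\|_{C^2}\lesssim k^2F_k^{-2/3}.
\end{equation}

\emph{Choice of the interval.} Let $k_n\le k<k_{n+1}$ and put $\Sigma_k=\sum_{k_n\le j<k}u_j''$. For $j\le j'$ we have $\lambda_{j'}/\lambda_j\lesssim\varphi^{-(j'-j)/4}$, where $\varphi$ is the golden ratio. Also
$$\Big|\int u_j''u_{j'}''\Big|=\Big|\int u_j'''u_{j'}'\Big|\lesssim\delta_j\delta_{j'}\lambda_{j'}/\lambda_j.$$
It follows that
\begin{equation}\label{sigma}
\|\Sigma_k\|_2\lesssim\gamma\alpha_n,\qquad\lambda_k\|\Sigma_k'\|_\infty\lesssim\gamma\alpha_n.
\end{equation}
Divide $[0,1)$ into $\lceil\log^2k\rceil$ equal intervals. By \eqref{sigma}, the set $\{|\Sigma_k|>\alpha_n\}$ has relative measure $\mathcal O(\gamma^2)$ in at least half of them. Only $\mathcal O(\log k)$ of them meet some $Z_j$ with $k-20\log k\le j<k$. Let $Z_k$ be an interval that has the first property and meets none of these $Z_j$. Let $I$ and $I'$ be its second and fourth fifths.

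\emph{Choice of $u_k$.} Define $M'$ by $\Delta(f_k,I')=0$. Comparison with rectangles shows that $M'=(1+o(1))M$, since $\cT_k$ has star-discrepancy $\mathcal O(1/k)$. Apply Lemma~\ref{L:cells} to $f_k$ and $I$, and keep only the cells that contain a point where $|\Sigma_k|\le\alpha_n$. If $\gamma$ is small, at least half of the cells are kept.

Bumps on disjoint cells change $\bar\Delta$ additively. So two choices of heights in $[0,1/h_k]$ on the kept cells give values of $\bar\Delta$ that differ by at least $2V_k$, where
$$V_k\asymp\delta_k^\theta F_k^{1/3}(\log k)^{-2}.$$
One of the two resulting functions, which we call $u_k$, satisfies $|\bar\Delta(f_k+u_k)|\ge V_k$. Hence there are a sign $\varsigma$ and a number $|\sigma|\le1/h_k$ with $\varsigma\Delta(f_k+u_k+\sigma,I)\ge V_k$.

\emph{Choice of $v_k$.} Put $d_k=k^{-2}F_k^{-2/3}$. Let $v_k$ be supported inside $Z_k$, equal to $\sigma+\varsigma d_k$ on $I$, and equal to $-\varsigma d_k$ on $I'$. This can be done so that \eqref{sizes} holds.

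\emph{Convergence.} On a kept cell, \eqref{sizes} and \eqref{sigma} give $|\Sigma_k+u_k''|\le3\alpha_n$ if $\gamma$ is small. Elsewhere $u_k''=0$. By induction, every partial sum of $\sum_{k_n\le j<k_{n+1}}u_j''$ is bounded by $3\alpha_n$. Moreover $\sum\|v_k\|_{C^2}\le\tau/2$ if $k_0$ is large. Therefore the $f_k$ stay in $\mathcal C$ and converge in $C^2$ to some $f\in\mathcal C$. Put $\psi=Lf$.

\emph{The discrepancy.} After step $k$, the interval $Z_k$ is changed only at steps $j>k+20\log k$. Thus on $Z_k$,
$$|f-f_{k+1}|\lesssim\sum_{j>k+20\log k}jF_j^{-2/3}=o(d_k).$$
Consequently $0\le\varsigma(f-f_k-u_k-\sigma)\le2d_k$ on $I$, and $-2d_k\le\varsigma(f-f_k)\le0$ on $I'$. As $\cN$ is monotone in the function,
$$\varsigma\Delta(f,I)\ge V_k-4Md_k,\qquad\varsigma\Delta(f,I')\le4Md_k.$$
Let $r=\int_If\big/\int_{I'}f$, so that $0<r\le B$. Since $Md_k=o(V_k)$,
$$|\cN(f,I)-r\cN(f,I')|=|\Delta(f,I)-r\Delta(f,I')|\ge V_k/2.$$
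On the other hand, $\cN(f,I)$ differs from $N\int_If/\int_0^1f$ by at most $2ND^*_{N,\psi}$, and likewise for $I'$. The left side is therefore at most $2(1+B)ND^*_{N,\psi}$. As $N\asymp F_k$, we conclude that
$$D^*_{N,\psi}(Q_N(\cT_k;\psi))\gtrsim N^{-2/3}(\log N)^{-\theta/2}(\log\log N)^{-2-\theta}.$$
This proves both parts of Theorem~\ref{T:lower}.\qed

\section{An exponential sum over random lattices}\label{S:sum}

From now on, constants may depend on a fixed number $B\ge2$. The notation $X\lessapprox Y$ means $X\le C_\varepsilon T^\varepsilon Y$ for every $\varepsilon>0$.

Fix a smooth function $a$ with values in $[0,1]$, compactly supported in $\{\eta>0\}$ and equal to $1$ on $[-4B,4B]\times[\frac12,2]$. For a lattice $\Lambda$ define
$$S_t(\Lambda)=\sup_{z\in\R^2}\Big|\sum_{\bn\in\Lambda}a(\bn)\,e\big(z\cdot\bn+t\xi^2/\eta\big)\Big|,\qquad U(\Lambda)=\sum_{\bn\in\Lambda,\ 1/2\le\eta\le2}\frac1{1+\xi^2}.$$
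Let $\E_P$ denote the mean with respect to the $SL_2(\R)$-invariant probability measure on lattices of density $P$. Siegel's formula \cite{Si} states that $\E_P\sum_{\bn\ne0}H(\bn)=P\int H$ for integrable $H$. In particular
\begin{equation}\label{siegel}
\E_PS_t\lesssim P,\qquad\E_PU\lesssim P,\qquad\E_P1_{m(\Lambda)<r}\lesssim Pr^2.
\end{equation}
The aim of this section is the following estimate.

\begin{proposition}\label{P:mean}
If $T\ge1$ and $1\le P\le2BT^{3/4}$, then $\E_P\big[S_T(\Lambda)^2\,1_{m(\Lambda)\ge T^{-3}}\big]\lessapprox P^{4/3}$.
\end{proposition}

\subsection{Lattice points near a curve}

Call $\Phi$ a \emph{test function} if $\hat\Phi$ is smooth, is supported in $[\frac12,2]$, and has $C^2$ norm below a fixed large constant. Let $\chi$ be smooth and even, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For each power of two $\rho_0\le\frac12$ there are test functions $\Phi_\rho$ with
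\begin{equation}\label{major}
1_{[-1,1]}(y)\le\sum_{\rho_0<\rho\le1/2}\rho\operatorname{Re}\Phi_\rho(\rho y)+\mathcal O\big(\rho_0(1+\rho_0|y|)^{-2}\big),
\end{equation}
where $\rho$ runs over powers of two. To see this, take a majorant of $1_{[-1,1]}$ whose Fourier transform is smooth and supported in $[-\frac12,\frac12]$. Split it with the multipliers $\chi(\eta/\rho)-\chi(2\eta/\rho)$ and $\chi(\eta/\rho_0)$.

\begin{lemma}\label{L:transfer}
Let $T\ge1$ and $c\in[1/B,B]$. Let $g\in C^2[-1,1]$ satisfy $g(0)=g'(0)=0$ and $|g''|\le B$, and put $K=1+T\|g''-c\|_2$. Let $W$ be supported in $[-1,1]$ with $\|W\|_{C^2}\lesssim1$, and let $\Phi$ be a test function. Then for every lattice $\Lambda$ of density $P$ and every $z\in\R^2$,
$$\Big|\sum_{(x,y)\in\Lambda^*+z}W(x/T)\,\Phi\big(y-Tg(x/T)\big)\Big|\lesssim P^{-1}\big(T^{1/2}K\,S_{T/(2c)}(\Lambda)+U(\Lambda)\big).$$
\end{lemma}

\begin{proof}
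By Poisson summation the sum equals $P^{-1}\sum_{\bn\in\Lambda}H(\bn)e(z\cdot\bn)$, where
$$H(\bn)=T\hat\Phi(\eta)\int W(x)\,e\big(-T\xi x-T\eta g(x)\big)\rd x.$$
For $|\xi|\ge4B$, \eqref{ibp} gives $|H(\bn)|\lesssim\xi^{-2}$. So $(1-a)H$ contributes $\mathcal O(U(\Lambda)/P)$.

To treat $aH$, put $u(x)=g(x)-cx^2/2$ and
$$q(v,\eta)=\eta^{-1/2}\hat\Phi(\eta)W(v/\eta)\,e\big(-T\eta\,u(v/\eta)\big).$$
We have $T|u|,T|u'|\le K$ and $T\|u''\|_2\le K$. Hence $\|q\|_2\lesssim1$ and $\|\nabla^2q\|_2\lesssim K^2$. Splitting the frequency plane at radius $K$ and using the Cauchy--Schwarz inequality gives $\|\hat q\|_1\lesssim K$. Now
$$H(\bn)=T\eta^{1/2}\int q(\eta x,\eta)\,e\big(-T\xi x-Tc\eta x^2/2\big)\rd x.$$
Insert the Fourier inversion formula for $q$ and evaluate the Fresnel integral in $x$. A Gaussian convergence factor justifies the interchange. For $\eta>0$ the result is
$$H(\bn)=e(-\tfrac18)\sqrt{\frac Tc}\;e\Big(\frac{T\xi^2}{2c\eta}\Big)\iint\hat q(\sigma,\sigma')\,e\Big(-\frac{\sigma\xi}c+\frac{\sigma^2\eta}{2Tc}+\sigma'\eta\Big)\rd\sigma\rd\sigma'.$$
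The last phase is linear in $\bn$. So $aH$ contributes $\mathcal O(P^{-1}T^{1/2}\|\hat q\|_1S_{T/(2c)}(\Lambda))$.
\end{proof}

\subsection{Proof of Proposition~\ref{P:mean}}

We use the refined decoupling inequality for the cone, due to Gan, Guo, Guth, Harris, Maldague and Wang \cite[Theorem~9]{G6}; see also \cite[Theorem~A.1]{Ha}. It builds on \cite{BD,GIOW}. For integers $|j|\lesssim T^{1/2}$ put $u_j=jT^{-1/2}$ and
$$A_j(x,y,t)=\big(y+u_jx+u_j^2t,\ T^{-1/2}(x+2u_jt),\ t/T\big).$$

\begin{proposition}\label{P:dec}
Fix $\sigma,\varepsilon>0$ and a function $\phi$ on $\R^3$ with $\hat\phi\in C_c^\infty((0,\infty)\times\R^2)$. Let $\mathbb W$ be a finite set of pairs $(j,v)$ with $v\in\sigma\Z^3$, and let $|c_{j,v}|\le\alpha$. Let $\mathcal Y\subset[0,T]^3$ be measurable and $n\ge1$. Suppose that each $X\in\mathcal Y$ satisfies $|A_jX-v|\le T^\varepsilon$ for at most $n$ pairs in $\mathbb W$. Then
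$$\int_{\mathcal Y}\Big|\sum_{(j,v)\in\mathbb W}c_{j,v}\,\phi(A_jX-v)\Big|^6\rd X\lesssim T^\varepsilon\,n^2\,\alpha^6\,T^{3/2}\,\#\mathbb W.$$
\end{proposition}

This is the case $p=6$ of the cited theorem, written in coordinates. The summands have spectra in boxes of size $1\times T^{-1/2}\times T^{-1}$ tangent to the cone $\{(\xi,\eta,\xi^2/\eta)\}$, and they decay rapidly off the dual planks, which have volume $T^{3/2}$. The cited version has summands of comparable norm, one for each plank enlarged by an arbitrarily small power of $T$. One reduces to it by splitting $(j,v)$ into residue classes and writing each coefficient as a mean of two numbers of modulus $\alpha$.

In our application, $n$ is controlled by a count of lattice points near a parabola. Lemma~\ref{L:transfer} bounds this count by sums $S_t$ again, and the resulting inequality improves itself. Accordingly, define
$$\cA(T)=1+\sup\big\{P^{-2/3}\E_PS_t\ \big|\ 1\le t\le T,\ 0<P\le2Bt^{3/4}\big\}.$$
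This is finite by \eqref{siegel}. Let $T\ge8$ and $1\le P\le2BT^{3/4}$; bounded $T$ are covered by \eqref{disc}. Below, $t$ ranges over $[T/2,T]$. Put
$$\mu_t(\Lambda)=\sup_z\sum_{(x,y)\in\Lambda^*+z}\Big(1+\frac{|x|}t+\Big|y-\frac{x^2}{4t}\Big|\Big)^{-4}\ \ge1.$$

\emph{Step 1: the count near a parabola.} We show that
\begin{equation}\label{mu}
\E_P\mu_t\lesssim\cA(T)\,T/P.
\end{equation}
The sets $\{|x-it|\le t,\ |y-x^2/(4t)-l|\le1\}$ with $i,l\in\Z$ are images of one another under affine maps of determinant one. By invariance of the measure, it is enough to bound the mean of the largest number of points of a translate of $\Lambda^*$ in the set with $i=l=0$.

We majorize the indicator of this set by $b(x/(2t))$ times the right side of \eqref{major}, evaluated at $y-x^2/(4t)$, with $1/t\le\rho_0<2/t$. By \eqref{disc} and \eqref{siegel}, the error term of \eqref{major} contributes
$$\lesssim T^{-1}\big(T^2/P+T\,\E_P[1/m(\Lambda^*)]+1\big)\lesssim T/P.$$
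To the term with index $\rho$ we apply Lemma~\ref{L:transfer} with the lattice $\rho^{-1}\Lambda$, with $2t\rho$ in place of $T$, and with $g(x)=x^2/2$ and $c=1$. The density is $P\rho^2\le2B(t\rho)^{3/4}$, and $1\le t\rho\le T$. So this term contributes
$$\lesssim\frac{\rho}{P\rho^2}\Big((T\rho)^{1/2}\cA(T)(P\rho^2)^{2/3}+P\rho^2\Big)=\cA(T)T^{1/2}P^{-1/3}\rho^{5/6}+\rho.$$
Summing over $\rho$ and using $P^{2/3}\lesssim T^{1/2}$ gives \eqref{mu}.

\emph{Step 2: a square function.} Let $\tilde a\in C_c^\infty(\{\eta>0\})$ take values in $[0,1]$ and equal $1$ on $\diag(\beta,1/\beta)\operatorname{supp}a$ for all $1\le\beta\le2$. Put
$$G(z,t)=\sum_{\bn\in\Lambda}\tilde a(\bn)\,e(z\cdot\bn+t\xi^2/\eta).$$
Use a smooth partition of unity in $T^{1/2}\xi/\eta$ to write $\tilde a=\sum_ja_j$, with $|\xi/\eta-u_j|\le T^{-1/2}$ on the support of $a_j$. Then $G(X)=\sum_jG_j(A_jX)$, where
$$G_j(Y)=\sum_{\bn\in\Lambda}a_j(\bn)\,e\big(Y_1\eta+Y_2\zeta+Y_3\zeta^2/\eta\big),\qquad\zeta=T^{1/2}(\xi-u_j\eta).$$
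The pairs $(\zeta,\eta)$ form a lattice $\Lambda_j$ of density $P_0=PT^{-1/2}$. It has the invariant distribution when $\Lambda$ does, and $m(\Lambda_j)\gtrsim m(\Lambda)$.

In these variables $a_j$ has bounded derivatives and is supported in a fixed compact subset of $\{\eta>0\}$, lying in the disc of radius $C$ about the origin, say. Put $\beta_j=1/m(\Lambda_j)$ if $m(\Lambda_j)\le C$, and $\beta_j=0$ otherwise. By \eqref{disc},
\begin{equation}\label{Gj}
|G_j|\lesssim P_0+\beta_j,\qquad\text{and hence}\qquad|G_j|^2\lesssim P_0|G_j|+\beta_j^2.
\end{equation}

Let $\varepsilon>0$ and $|Y-A_j(z,t)|\le T^\varepsilon$. Poisson summation over $\Lambda_j$, with ten partial integrations, gives
$$|G_j(Y)|\lesssim T^{20\varepsilon}P_0\sum_{(x,y)\in\Lambda^*+z}\big(1+|A_j(x,y,t)|\big)^{-10}.$$
Write $y_j=T^{-1/2}(x+2u_jt)$ for the second coordinate of $A_j(x,y,t)$. The first coordinate equals $y-x^2/(4t)+Ty_j^2/(4t)$. Therefore
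$$1+|x|/t+|y-x^2/(4t)|\lesssim(1+|A_j(x,y,t)|)^2.$$
The $y_j$ are $1$-separated, so $\sum_j(1+|y_j|)^{-2}\lesssim1$. Together with \eqref{Gj}, this yields for all $z$
\begin{equation}\label{square}
\sum_j\ \sup_{|Y-A_j(z,t)|\le T^\varepsilon}|G_j(Y)|^2\lesssim T^{20\varepsilon}r_t,\qquad\text{where } r_t=1+P_0^2\mu_t+\sum_j\beta_j^2.
\end{equation}

\emph{Step 3: the sixth moment.} Fix $\Lambda$ in the set $\cG=\{m(\Lambda)\ge T^{-3}/2\}$. Then $|G_j|$ and $r_t$ are at most $T^{\mathcal O(1)}$. Let $\nu$ be the number of points of $\Lambda$ in a fixed disc about the origin that contains all sums of three elements of $\operatorname{supp}\tilde a$. For $r\ge1$ let $\mathcal E_r=\{t\mid r_t\le r\}$. We claim that
\begin{equation}\label{sixth}
\frac1T\int_{\mathcal E_r}\avg_z|G(z,t)|^6\rd t\lessapprox r^2\nu,
\end{equation}
where $z$ is averaged over $\R^2/\Lambda^*$.

The spectra of the $G_j$ lie in one compact subset of $(0,\infty)\times\R^2$. By the sampling theorem there are fixed $\sigma$ and $\phi$, as in Proposition~\ref{P:dec}, such that for every $z_0$
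$$G\big(X+(z_0,0)\big)=\sum_j\sum_{v\in\sigma\Z^3}c_{j,v}\,\phi(A_jX-v),\qquad c_{j,v}=G_j\big(v+A_j(z_0,0)\big).$$
Let $\mathcal Y=[0,T]^2\times\mathcal E_r$. With an error $\mathcal O(1)$ on $\mathcal Y$, we may restrict $v$ to within distance $T^\varepsilon$ of $A_j([0,T]^3)$. This leaves $\mathcal O(T^{3/2+3\varepsilon})$ values of $v$ for each $j$. With the same error we may drop the coefficients below $1/T$.

Sort the other coefficients into $\mathcal O(\log T)$ classes $\alpha/2<|c_{j,v}|\le\alpha$. If $\mathcal E_r$ is not empty, then $\alpha^2\lesssim r$ by \eqref{Gj}. By \eqref{square}, Proposition~\ref{P:dec} applies to each class with $n\asymp T^{23\varepsilon}r/\alpha^2$. Hence
$$\int_{\mathcal Y}\big|G(X+(z_0,0))\big|^6\rd X\lesssim T^{\mathcal O(\varepsilon)}r^2T^{3/2}\sum_{j,v}|c_{j,v}|^2+T^3,$$
with $v$ restricted as above. The mean of $|c_{j,v}|^2$ over $z_0$ is $\sum_{\bn}a_j(\bn)^2$, and the sum of these means over $j$ is at most $\nu$. Averaging over $z_0$ and dividing by $T^3$ proves \eqref{sixth}.

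\emph{Step 4: conclusion.} As a function of $z$, the cube $G^3$ has at most $\nu$ frequencies. So $G^*_t:=\sup_z|G(z,t)|$ satisfies $(G_t^*)^6\le\nu\avg_z|G|^6$. Applying \eqref{sixth} for dyadic $r$ gives $\avg_t\big[(G^*_t)^6/r_t^2\big]\lessapprox\nu^2$. By H\"older's inequality,
$$\avg_t(G^*_t)^2\lessapprox\nu^{2/3}(\avg_tr_t)^{2/3}\qquad\text{on }\cG.$$
From \eqref{disc} and \eqref{siegel} we get $\E_P[\nu^21_{\cG}]\lessapprox P^2$ and $\E_P[\beta_j^21_{\cG}]\lessapprox P_0$. With \eqref{mu} it follows that $\E_P[r_t1_{\cG}]\lessapprox P\cA(T)$. A second use of H\"older's inequality gives
$$\avg_t\E_P\big[(G^*_t)^21_{\cG}\big]\lessapprox P^{4/3}\cA(T)^{2/3}.$$

To remove the average over $t$, let $D=\diag(\beta,1/\beta)$ with $\beta^3=T/t$. The substitution $\bn\mapsto D\bn$ turns the phase $T\xi^2/\eta$ into $t\xi^2/\eta$ and preserves the invariant measure. We have $a\circ D^{-1}=(a\circ D^{-1})\tilde a$. Expanding the first factor as a Fourier integral shows that $S_T(\Lambda)\lesssim G^*_t(D\Lambda)$. Therefore
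\begin{equation}\label{boot}
\E_P\big[S_T^2\,1_{m(\Lambda)\ge T^{-3}}\big]\lessapprox P^{4/3}\cA(T)^{2/3}.
\end{equation}
By \eqref{disc} and \eqref{siegel}, the lattices with $m(\Lambda)<T^{-3}$ contribute $\mathcal O(1)$ to $\E_PS_T$. Hence $P^{-2/3}\E_PS_T\lessapprox\cA(T)^{1/3}$. By \eqref{siegel} this also holds if $P<1$ or $T<8$. Since $\cA$ is non-decreasing, we obtain $\cA(T)\lessapprox\cA(T)^{1/3}$, so that $\cA(T)\lessapprox1$. Now \eqref{boot} is the assertion of Proposition~\ref{P:mean}.\qed

\section{Proof of Theorem~\ref{T:upper}}\label{S:upper}

We cut the graph into arcs that are nearly parabolic, as in the method of Iwaniec and Mozzochi \cite{IM}. After rescaling, the lattices seen from consecutive arcs lie on a horocycle, a point of view familiar from Elkies and McMullen \cite{EM}. This lets us replace them by random lattices. We need the following weak form of a theorem of Str\"ombergsson \cite[Theorem~1]{St}. Put $n_v(\xi,\eta)=(\xi+v\eta,\eta)$.

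\begin{proposition}\label{P:horo}
Let $P\ge1$ and $J\ge10$. Let $H$ be a smooth function on the lattices of density $P$, and let $\|H\|_{C^4}$ be the supremum of its Lie derivatives of order at most $4$. Then for every such lattice $\Lambda$,
$$\Big|\frac1J\int_0^JH(n_v\Lambda)\rd v-\E_PH\Big|\lesssim\|H\|_{C^4}\ m\big(\diag(1,J)\Lambda\big)^{-1/2}.$$
\end{proposition}

For $P=1$ the error in \cite{St} is $r^{-1/2}\log^3(r+2)$, where $r\asymp m(\diag(1,J)\Lambda)^2$. The case $P>1$ follows by scaling.

\subsection{One lattice}

Define $\Theta=1_{(-\infty,0]}-1_{(-\infty,0]}*\check\chi$. Away from $0$ this function is odd and smooth, and it decays rapidly together with its derivatives. At $0$ it jumps by $-1$. We allow $\Theta(0)$ to be any number in $[-1,1]$. There is a test function $\Phi$ with $\Theta(y/2)-\Theta(y)=\operatorname{Re}\Phi(y)$.

By an \emph{$M$-weight} we mean a non-negative $C^2$ function $w$ supported in $[0,1]$, with $\|w^{(i)}\|_\infty\lesssim M^{i/4}$ for $i=0,1,2$, and $\|w^{(i)}\|_1\lesssim M^{(i-1)/4}$ for $i=1,2$.

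\begin{lemma}\label{L:one}
Let $f\in C^2(\R)$ satisfy $1/B\le f''\le B$ and $|f'(0)|\le B$. Let $T$ be sufficiently large and $M\ge T^{1000}$. Let $f_i$ be the convolution of $f$ with $r_i^{-1}\omega(\cdot/r_i)$, where $r_1=T^{-1}M^{-1/3}$ and $r_2=T^{130}M^{-1/3}$. Suppose that
\begin{equation}\label{quiet}
\|f_1''-f_2''\|_2\le1/T.
\end{equation}
Then for every regular lattice $\Gamma$ of density $M$, every $M$-weight $w$ and every $z$,
$$\Big|\sum_{(x,y)\in\Gamma+z}w(x)\,\Theta(y-f(x))\Big|\lessapprox T^{-1/6}M^{1/3}.$$
\end{lemma}

\begin{proof}
Let $h$ run over powers of two, and let $h_1$ be the largest one not exceeding $T^{1/6}M^{2/3}$. Put
$$E_h=\sup_{\Phi,z}\Big|\sum_{(x,y)\in\Gamma+z}w(x)\,\Phi\big(h(y-f_1(x))\big)\Big|,$$
where $\Phi$ runs over the test functions. We have $|f-f_1|\le1/h_1$. Writing $y'=y-f_1(x)$ and telescoping, we get
$$\Theta(y-f(x))=\sum_{2\le h\le h_1}\operatorname{Re}\Phi(hy')+\mathcal O\big((1+h_1|y'|)^{-2}+h_1^{-1}(1+|y'|)^{-2}\big).$$
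Bound the first error term by a weighted sum of translates of $1_{[-1,1]}(h_1y')$, and apply \eqref{major} with $\rho_0=1/h_1$. The sum in the lemma is then
\begin{equation}\label{split}
\lesssim M/h_1+\sum_{2\le h\le h_1}E_h.
\end{equation}
The term $M/h_1$ has the required size.

\emph{Low frequencies.} By Poisson summation,
$$E_h\lesssim\frac Mh\sum_{\bn\in\Gamma^*,\ h/2\le\eta\le2h}\Big|\int w(x)e(-\xi x-\eta f_1(x))\rd x\Big|.$$
Let $C$ be a large constant. By regularity, $\mathcal O(h^2/M)$ terms have $|\xi|\le Ch$, and each is $\mathcal O(h^{-1/2})$ by \eqref{vdc}. The other terms are $\mathcal O((h+M^{1/4})\xi^{-2})$ by \eqref{ibp}, and for them $\sum\xi^{-2}\lesssim1/M$. So $E_h\lesssim h^{1/2}+M^{1/4}/h$. The range $h\le T^{-1/3}M^{2/3}$ therefore contributes $\mathcal O(T^{-1/6}M^{1/3})$ to \eqref{split}.

\emph{Rescaling.} There remain $\mathcal O(\log T)$ values of $h$. Fix one and put
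$$\lambda=(T/h)^{1/2}\le T^{2/3}M^{-1/3},\qquad P=h^2\lambda/M\in[1,T^{3/4}].$$
Up to a constant factor, $w(x)$ equals $\lambda^{-1}\int_{-1}^2w(x)b((x-x_0)/\lambda)\rd x_0$. For each $x_0$ put $s=f_1'(x_0)$ and apply the map
$$(x,y)\mapsto\big(h\lambda(x-x_0),\ h(y-f_1(x_0)-s(x-x_0))\big).$$
It takes $\Gamma+z$ to a translate of the dual of
$$\Lambda_s=\Big\{\Big(\frac{\xi+s\eta}{h\lambda},\frac\eta h\Big)\ \Big|\ \bn\in\Gamma^*\Big\}.$$
This lattice has density $P$, and $\Lambda_{s+\lambda v}=n_v\Lambda_s$.

Let $J=T^{128}$. Cover the bounded range of $s$ by consecutive \emph{blocks} of length $J\lambda$. On each block let $c=f_2''(x_*)$, where $f_1'(x_*)$ is the left endpoint of the block, and let $t=T/(2c)$.

We apply Lemma~\ref{L:transfer} with $g''(u)=f_1''(x_0+\lambda u)$ and $W(u)=w(x_0+\lambda u)b(u)$. The $C^2$ norm of $W$ is bounded because $\lambda\le M^{-1/4}$. Since $\mathrm ds\asymp\mathrm dx_0$, we get
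\begin{equation}\label{Eh}
E_h\lesssim\frac1{\lambda P}\int\big(T^{1/2}K(s)S_t(\Lambda_s)+U(\Lambda_s)\big)\rd s.
\end{equation}
For $|x-x_0|\le\lambda$ we have $|f_2''(x)-c|\lesssim J\lambda/r_2\le1/T$. Hence \eqref{quiet} implies
\begin{equation}\label{K}
\int K(s)^2\rd s\lesssim1,\qquad\text{while always }K(s)\lesssim T.
\end{equation}
Each $\bn\in\Gamma^*$ with $h/2\le\eta\le2h$ contributes $\mathcal O(\lambda\min(1,h^2/\xi^2))$ to $\int U(\Lambda_s)\rd s$. So this integral is $\mathcal O(P)$.

\emph{Short vectors.} Suppose that $X/\sqrt M$ is less than a small constant. Then, for $s$ in our bounded range,
\begin{equation}\label{dioph}
\big|\{s\mid\text{some }\bn\in\Gamma^*\setminus\{0\}\text{ has }|\xi+s\eta|\le X,\ |\eta|\le Y\}\big|\lesssim XY/M.
\end{equation}
Indeed, regularity forces $|\eta|\asymp|\bn|$ for such a vector. Each vector accounts for a set of measure $\mathcal O(X/|\bn|)$, and $\sum_{0<|\bn|\lesssim Y}|\bn|^{-1}\lesssim Y/M$. We use \eqref{dioph} only with $X\le2T^{32}h\lambda\le2T^{33}M^{1/3}$, which is allowed.

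In particular $|\{s\mid m(\Lambda_s)<r\}|\lesssim Pr^2$ for $r\le1$. By \eqref{disc} and \eqref{K}, the set where $m(\Lambda_s)<T^{-2}$ contributes $\lesssim T(P^2T^{-4}+PT^{-2})\lesssim1$ to $\int KS_t\rd s$.

\emph{Equidistribution.} We claim that
\begin{equation}\label{along}
\int S_t(\Lambda_s)^2\,1_{m(\Lambda_s)\ge T^{-2}}\rd s\lessapprox P^{4/3}.
\end{equation}
The integrand is $\mathcal O(T^4)$ by \eqref{disc}. Call a block with left endpoint $s_0$ \emph{bad} if $m(\diag(1,J)\Lambda_{s_0})<J^{1/4}$. A bad block lies in the set \eqref{dioph} with $X=2h\lambda J^{1/4}$ and $Y=hJ^{-3/4}$. So the bad blocks contribute $\lesssim T^4PJ^{-1/2}\lesssim1$.

For any other block, let $H$ be the convolution of $S_t^2\,1_{m\ge T^{-2}/2}$ with a smooth approximate identity on $SL_2(\R)$ at scale $T^{-3}$. Then $\|H\|_{C^4}\lesssim T^{16}$. Since $P\le2Bt^{3/4}$ and $T^{-2}/2\ge t^{-3}$, Proposition~\ref{P:mean} gives $\E_PH\lessapprox P^{4/3}$.

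Let $m(\Lambda)\ge T^{-2}$, and move $\Lambda$ by a matrix within $\mathcal O(T^{-3})$ of the identity. After a linear change of $z$, each of the $\mathcal O(T^2)$ terms of $S_t(\Lambda)$ changes by $\mathcal O(T^{-2})$. Hence $S_t(\Lambda)^2\lesssim H(\Lambda)+1$. By Proposition~\ref{P:horo}, the mean of the integrand of \eqref{along} over the block is
$$\lesssim\E_PH+T^{16}J^{-1/8}+1\lessapprox P^{4/3}.$$
This proves \eqref{along}.

Finally, \eqref{Eh}, \eqref{K}, \eqref{along} and the Cauchy--Schwarz inequality give
$$E_h\lessapprox\lambda^{-1}T^{1/2}P^{-1/3}=T^{-1/6}M^{1/3}.$$
Inserting this in \eqref{split} completes the proof.
\end{proof}

\subsection{Summing over the scales}

\begin{lemma}\label{L:sum}
Let $f\in C^2[0,1]$ and suppose that $f''$ has no zero. Let $\Gamma^{(k)}$ be regular lattices with densities $M_k\ge1$, boundedly many of which lie in each dyadic interval. Let $w_k$ be $M_k$-weights, with uniform constants, and let $z_k\in\R^2$. Then the sequence
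$$\epsilon_k=M_k^{-1/3}\Big|\sum_{(x,y)\in\Gamma^{(k)}+z_k}w_k(x)\Theta(y-f(x))\Big|$$
belongs to $\ell^p$ for every $p>12$.
\end{lemma}

\begin{proof}
After a reflection in $y$ we may assume $f''>0$. Extend $f$ to $\R$ so that $1/B\le f''\le B$ and $|f'(0)|\le B$ for some $B$, and so that $q=f''-1$ has compact support. Fix a large $T$. Let $r_{1},r_{2},f_{1},f_{2}$ be as in Lemma~\ref{L:one} with $M=M_k$, so that they depend on $k$. By Plancherel's theorem,
$$\sum_k\|f_{1}''-f_{2}''\|_2^2\lesssim\int|\hat q(\zeta)|^2\sum_k\min\Big(1,\ r_{2}|\zeta|,\ \frac1{r_{1}|\zeta|}\Big)^2\rd\zeta\lesssim\log T.$$
So \eqref{quiet} fails for only $\mathcal O(T^2\log T)$ indices. The condition $M_k\ge T^{1000}$ fails for only $\mathcal O(\log T)$. Lemma~\ref{L:one} now gives, for each $\varepsilon>0$,
$$\#\{k\mid\epsilon_k>C_\varepsilon T^{-1/6+\varepsilon}\}\lesssim T^2\log T.$$
Choose $\varepsilon$ with $p(1/6-\varepsilon)>2$ and sum over dyadic $T$.
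\end{proof}

We can now prove Theorem~\ref{T:upper}. Let $f=\psi/L$ and $M=F_k$. For an interval $I\subset[0,1)$, define $\Delta(f,I)$ as in Section~\ref{S:lower}, with $\cT_k=\cF_k$ and $M'=M$. The region under the graph over $I$ is the union of a rectangle and a set whose boundary has length $\mathcal O(|I|)$. The discrepancy bound for $\cF_k$ and the regularity of $\Gamma_k$ therefore give
\begin{equation}\label{crude}
|\Delta(f,I)|\lesssim\log M+M^{1/2}|I|.
\end{equation}
In particular $N_k\asymp M$ for large $k$. From the definition of the discrepancy,
$$N_kD^*_{N_k,\psi}\le2\sup_t|\Delta(f,[0,t))|+\mathcal O(1).$$
Choose $t$ attaining at least half of the supremum. Let $w_k$ be the indicator function of $[M^{-1/4},t-M^{-1/4}]$, mollified by $\omega$ at scale $M^{-1/4}$. This is an $M$-weight, and by \eqref{crude}
$$\Delta(f,[0,t))=\sum_{(x,y)\in\Gamma_k}w_k(x)1_{0\le y\le f(x)}-M\int w_kf+\mathcal O(M^{1/4}).$$

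Take $\Theta(0)=\frac12$. The function $w_k(x)\big(1_{0\le y\le f(x)}-\Theta(y-f(x))\big)$ has integral $\int w_kf$. On each square $[0,1)\times[i,i+1)$ it is $C^2$, with Hardy--Krause variation $\mathcal O((1+|i|)^{-2})$. Applying the Koksma--Hlawka inequality on each square, we obtain
$$\Delta(f,[0,t))=\sum_{(x,y)\in\Gamma_k}w_k(x)\Theta(y-f(x))+\mathcal O(M^{1/4}).$$
The convergence of the series now follows from Lemma~\ref{L:sum}.

For the last assertion choose $p$ with $12<p<1/\theta$. The number of $k\le n$ with $N_k^{2/3}D^*_{N_k,\psi}>(\log N_k)^{-\theta}$ is then $\mathcal O(n^{p\theta})=o(n)$.\qed

\section{Proof of Corollary~\ref{C:lattice}}\label{S:cor}

For each $k\ge0$ choose $r\in[2^k,2^{k+1}]$ and a translation for which the remainder is at least half of its supremum over this range. After scaling, we are counting the points in $\Omega$ of a translate of the regular lattice $r^{-1}\Z^2$, which has density $M=r^2$.

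Split $1_\Omega$ by a fine smooth partition of unity. Pieces supported in the interior contribute $\mathcal O(1)$ to the remainder. For a piece $\vartheta$ meeting the boundary, we may assume, after a translation and a symmetry of $\Z^2$, that $\Omega$ is given by $y\ge f(x)$ on its support. Put $w(x)=\vartheta(x,f(x))$ and take $\Theta(0)=-\frac12$.

The function $\vartheta1_\Omega+w(x)\Theta(y-f(x))$ is Lipschitz and decays rapidly, as does its gradient. Its second derivatives are finite measures, so its Fourier transform is $\mathcal O(|\bn|^{-2})$. Mollifying at scale $1/M$ and using Poisson summation shows that its remainder is $\mathcal O(\log(2M))$.

Lemma~\ref{L:sum} now shows that the chosen remainders, divided by $2^{2k/3}$, lie in $\ell^p$ for $p>12$. The sequence $2^{-2k/3}E_\Omega(2^{k+1})$ is dominated by the convolution of this sequence with a decreasing geometric one. This proves convergence.

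For the example, start with a domain whose upper boundary contains the graph of a concave function $\psi_0/L$ as in Theorem~\ref{T:lower}. Run case (i) of Section~\ref{S:lower} with $\Gamma=F_k^{-1/2}\Z^2$, with $M'=M$ and with $v_k=0$. Act only at the indices $k=\lceil30i\log i\rceil$, whose gaps eventually exceed $20\log k$.

Average the remainder of the current domain over vertical shifts, as in the definition of $\bar\Delta$. The result differs from $\bar\Delta$ by a quantity that does not depend on the bump heights. So $u_k$ can be chosen such that some translate of the new domain has a remainder of modulus at least $V_k$.

Later steps move the boundary by at most $d_k$. This translate therefore lies between translates of $(1-Cd_k)\Omega$ and $(1+Cd_k)\Omega$, where $\Omega$ is the limit domain. One of these two has a remainder of modulus at least $V_k-\mathcal O(F_kd_k)$. Hence
$$F_k^{-1/3}E_\Omega(2F_k^{1/2})\gtrsim k^{-1/12}(\log k)^{-3}$$
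at all large selected indices. The sum of the $p$-th powers over these indices diverges for $p<12$. As $E_\Omega$ is non-decreasing, so does the integral.\qed

\begin{remark}
We do not know whether the series in Theorem~\ref{T:upper} converges for $p=12$. Our proof loses a factor $T^\varepsilon$ in Proposition~\ref{P:dec}, and logarithms in the sums over scales.
\end{remark}

\begin{remark}
Theorem~\ref{T:lower}(ii) applies to the cubic Kronecker sets $\mathcal K_M$ of \cite{ZD2} with $M=F_k$. It remains open whether some other sequence of driver sets saves a power of $\log N$ in $(1/12,1/6]$ for every admissible density and most $k$.
\end{remark}

\end{document}
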